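# Approximate Stationary Points of AC OPF in Nearly Linear Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a two-level algorithm for nonconvex AC optimal power flow (OPF) whose iteration count grows only polylogarithmically with the number $m$ of lines. It applies to every connected network with smooth costs, polynomially bounded data, and voltage limits between $1/2$ and $2$ per unit. Accuracy is relative to equipment ratings: each line equation, each operating limit, and the power balance of *every subset of buses* must hold to within a fraction $\epsilon$ of its own scale. After a randomized setup in nearly linear time, the algorithm takes $\tilde O(\epsilon^{-7/2})$ iterations, each with $\tilde O(m)$ arithmetic operations and polylogarithmic parallel depth. From a feasible start it returns an $\epsilon$-stationary point, without a constraint qualification. From a flat start it returns such a point or a certificate of local infeasibility. If the iterates satisfy a uniform error bound, $\tilde O(\epsilon^{-5/2})$ iterations suffice and the remaining violation can be removed at a linear rate. This error bound holds from a flat start whenever the instance has a feasibility margin that is large compared with its nonlinearity.

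**Index Terms.** Optimal power flow, distributed optimization, parallel algorithms, iteration complexity, congestion approximators.

## I. Introduction

AC optimal power flow is decomposed so that very large grids can be handled by many processors at once. This pays off only if the number of iterations stays small as the grid grows, and only if the stopping rule still means something on a large grid.

Sun and Sun [1] proved convergence of a two-level alternating direction method of multipliers (ADMM) for AC OPF and ran it on up to 30,000 buses. Their experiments raise both issues. On two of their networks the iteration counts did not grow as the partition was refined, which their complexity theorem does not predict. On some finely partitioned instances, however, the returned cost was below a valid lower bound, although each individual mismatch was small. They name massive parallelization, communication, and security constraints as directions for further work.

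This paper shows that an iteration count almost independent of the network can be proved for every topology, under a stopping rule that prevents small errors from adding up to a large one.

### A. Literature Review

ADMM has been applied to regional [4] and component-based [5] decompositions of AC OPF. The two-level method [1], [2] reaches an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations given a feasible start, and in $O(\epsilon^{-3})$ if its multipliers also stay bounded. Its constants contain the total cost range, which grows with the network. Second-order methods such as [6] solve a coupled linear system in each iteration.

For general nonconvex programs, accelerated penalty methods are analyzed in [9]. Under suitable regularity conditions, $O(\epsilon^{-2})$ bounds are now known for fixed-penalty ADMM [7] and for a smoothed exact penalty method [8]. These depend on $\epsilon$ more mildly than our bounds. Their constants involve regularity moduli of the instance, which are not bounded uniformly over power networks.

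Harris, Alkhraijah, and Molzahn [10] compute the physical violations that a consensus tolerance permits. Global guarantees are known in special cases, such as bounded treewidth [11] or conditions that make a convex relaxation exact [12]. In general, deciding feasibility is strongly NP-hard [3].

Our tools come from convex network flow. Sherman [13] and Kelner et al. [14] approximated maximum flows by preconditioned descent in the maximum norm. Penalizing the imbalance of a few cuts is Sherman's idea, and suitable cuts can be found in nearly linear time [15], [16]. Our multiscale voltage directions adapt the preconditioners developed for transshipment [17], [18]; see [19] for recent progress. Our inner loop is Nesterov's method [20] in a locally reweighted norm, an idea used for $\ell_\infty$ regression by Sidford and Tian [21].

### B. Contribution

The main observation is that the AC equations can be scaled so that their first two derivatives, in a maximum norm, are bounded by an absolute constant. This holds simultaneously for the balance equations of all subsets of buses. The remaining dependence on the network lies in Kirchhoff's two laws, and graph preconditioners reduce it to logarithmic factors. Under Assumption 1 below we prove the following.

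1. An $\epsilon$-stationary point, or a certificate of local infeasibility, is found with $\tilde O(m\epsilon^{-7/2})$ work and, after the setup, $\tilde O(\epsilon^{-7/2})$ depth. A feasible start excludes the second outcome (Theorem 1).
2. Under an error bound along the iterates, the exponent improves to $5/2$, and feasibility to precision $\xi$ costs a number of further iterations proportional to $\log(1/\xi)$ (Theorem 2).
3. A sufficiently large feasibility margin implies the error bound from a flat start. For convex costs it also bounds the gap to the best solution with small angle differences (Theorem 3).
4. On planar networks, an iteration takes a number of neighbor-to-neighbor rounds nearly linear in the diameter. Adding contingencies changes the iteration bound only by logarithmic factors (Corollaries 1 and 2).

We also give a family of $n$-bus instances on which the ADMM of [1], started flat, generates no power for about $n/2$ iterations, while Theorem 3 applies with constants independent of $n$.

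To our knowledge, Theorem 1 is the first bound for nonconvex AC OPF on general networks that is nearly linear in the network size. Our tolerance differs from that of [1], so the exponents of $\epsilon$ are not directly comparable. The results are theoretical: the constants are large, and we report no experiments.

### C. Notation and Organization

We write $\mathbf j=\sqrt{-1}$, $z^*$ for the complex conjugate, and $[t]_+=\max\{t,0\}$. For a vector $b$ indexed by buses, $b(\mathcal R)=\sum_{i\in\mathcal R}b_i$. The derivative of $\phi$ in direction $\delta$ is $\phi'(x)\delta$. Absolute values of vectors and matrices are entrywise. The symbol $\tilde O$ hides powers of $\log(m/\epsilon)$. Work counts real arithmetic operations and evaluations of elementary functions. Depth is the length of the longest chain of dependent operations.

Section II gives the background. Section III presents the reformulation, the example, and the algorithm. Section IV states the convergence results, and Section V concludes. All proofs are in the Appendix.

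## II. Background

### A. AC OPF Formulation

Let $(\mathcal N,\mathcal E)$ be a connected network with $n$ buses and $m\ge2$ arbitrarily oriented lines. Line $e=(i,j)$ has impedance $z_e\ne0$, rating $\bar s_e>0$, and sending-end power $S_e\in\mathbb C$. Bus $i$ has voltage $V_i=e^{u_i}$ with $u_i\in\mathbb C$, load $s_i^d=p_i^d+\mathbf jq_i^d$, generation $s_i^g=p_i+\mathbf jq_i$, and a shunt that draws $h_i|V_i|^2$.

The variables are $x=(u,S,s^g)$. Define the line loss, the residual of Ohm's law, and the bus mismatch by

$$
\begin{aligned}
\Lambda_e&=z_e|S_e|^2/|V_i|^2,\\
\omega_e&=e^{u_j-u_i}-1+z_eS_e^*/|V_i|^2,\\
b_i&=s_i^g-s_i^d-h_i|V_i|^2-\sum_{e=(i,\cdot)}S_e+\sum_{e=(\cdot,i)}(S_e-\Lambda_e).
\end{aligned}\tag{1}
$$

The AC OPF problem of [1], in branch flow form [22], is

$$
\begin{aligned}
\min\ &\sum_i f_i(p_i)\\
\text{s.t. }&b_i=0,\quad\omega_e=0,\quad |S_e|\le\bar s_e,\quad|S_e-\Lambda_e|\le\bar s_e,\\
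&\underline V_i\le|V_i|\le\overline V_i,\quad\underline p_i\le p_i\le\overline p_i,\quad\underline q_i\le q_i\le\overline q_i .
\end{aligned}\tag{2}
$$

Put $P_i=\overline p_i-\underline p_i$ and $Q_i=\overline q_i-\underline q_i$. An output with zero range is treated as a constant. We assume that some $P_i$ and some $Q_i$ are positive.

### B. The Two-level ADMM

In [1], each region $r$ keeps copies $x_j^r$ of its own boundary voltages and those of adjacent buses. These are tied to global copies by $x_j^r-\bar x_j+z_j^r=0$, with multiplier $y_j^r$. The slack constraint $z_j^r=0$ has multiplier $\lambda_j^r$.

In an inner iteration, each region finds a stationary point, no worse than its previous point, of its cost plus

$$
\sum_j\Big(\langle y_j^r,x_j^r\rangle+\tfrac\rho2\|x_j^r-\bar x_j+z_j^r\|^2\Big)
$$

over its own OPF constraints. Then $\bar x_j$ becomes the average of the values $x_j^r+z_j^r+y_j^r/\rho$, projected onto a box. Finally, $z_j^r$ and $y_j^r$ are replaced by linear functions of $(x_j^r-\bar x_j,y_j^r,\lambda_j^r)$. The outer level adjusts the penalties and adds a multiple of $z$ to $\lambda$, possibly with clipping. A point is $\epsilon$-stationary in the sense of [1] if the dual residuals and the consensus residual $(x_j^r-\bar x_j)_{r,j}$ have Euclidean norm at most $\epsilon$.

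### C. Graph Decompositions

We use two published results.

**Fact 1** ([15], [16]). *Consider a connected undirected graph with $m$ edges and polynomially bounded capacities. In $\tilde O(m)$ time one can compute $\tilde O(1)$ partitions of its vertices that, with high probability, have the following property. If a demand vector sums to zero, and its total on each part is at most that part's boundary capacity in absolute value, then it can be routed with congestion $\tilde O(1)$.*

Call a family of disjoint connected sets of buses a *layer*.

**Fact 2** ([24]). *In a planar network of hop diameter $d$, every set of a given layer can compute a sum or maximum over its members and broadcast it to them, all within $\tilde O(d)$ rounds. In one round each line carries $O(1)$ numbers.*

## III. A Scaled Reformulation and a Two-level Algorithm

### A. A Scaled Reformulation

The number $\tau_e=|z_e|\bar s_e$ is the voltage drop across line $e$ at rated current.

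**Assumption 1.**

(a) All $|\log\underline V_i|$ and $|\log\overline V_i|$ are at most some $\nu\in(0,\log2]$, and all $\tau_e\le9$.

(b) The costs are twice continuously differentiable, and

$$
\Delta=\sum_i\big(P_i|f_i'(\underline p_i)|+P_i^2\sup|f_i''|\big)\in(0,\infty).
$$

(c) The numbers $\nu$, $\bar s_e$, $\tau_e$, and the nonzero $U_i^p,U_i^q$ defined below lie between $m^{-O(1)}$ and $m^{O(1)}$.

The bound on $\tau_e$ loses no generality, because the voltage limits keep every line flow at or below $8/|z_e|$. For increasing convex quadratic costs, $\Delta$ is at most twice the range of the total cost.

Let $\hat p_i^d\ge|p_i^d|$ be a bound on the load, such as its peak value. Define the rated loss at a bus, the scale of a bus, and the capacity of a nonempty *area* $\mathcal R\subseteq\mathcal N$:

$$
\begin{gathered}
L_i^p=\sum_{e=(\cdot,i)}|\operatorname{Re}z_e|\,\bar s_e^2,\qquad
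U_i^p=\hat p_i^d+|\underline p_i|+|\overline p_i|+|\operatorname{Re}h_i|+L_i^p,\\
\operatorname{cap}^p(\mathcal R)=U^p(\mathcal R)+\sum_{e\in\partial\mathcal R}\bar s_e .
\end{gathered}\tag{3}
$$

Here $\partial\mathcal R$ is the set of lines with exactly one end in $\mathcal R$. Define $L^q,U^q,\operatorname{cap}^q$ in the same way from the reactive data. Internal lines contribute only their rated losses to the capacity of an area.

Let $g_l$, $l\in\mathcal L$, be the following functions, over all areas, lines, and buses:

$$
\pm\frac{\operatorname{Re}b(\mathcal R)}{\operatorname{cap}^p(\mathcal R)},\quad
\pm\frac{\operatorname{Im}b(\mathcal R)}{\operatorname{cap}^q(\mathcal R)},\quad
\pm\frac{\operatorname{Re}\omega_e}{\tau_e},\quad
\pm\frac{\operatorname{Im}\omega_e}{\tau_e},\tag{4}
$$

$$
\begin{gathered}
\frac{|S_e|^2}{\bar s_e^2}-1,\quad\frac{|S_e-\Lambda_e|^2}{\bar s_e^2}-1,\quad
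\frac{\operatorname{Re}u_i-\log\overline V_i}{\nu},\quad\frac{\log\underline V_i-\operatorname{Re}u_i}{\nu},\\
\frac{p_i-\overline p_i}{P_i},\quad\frac{\underline p_i-p_i}{P_i},\quad
\frac{q_i-\overline q_i}{Q_i},\quad\frac{\underline q_i-q_i}{Q_i}.
\end{gathered}\tag{5}
$$

We call (5) the *limits*. Problem (2) is equivalent to minimizing

$$
c(x)=\Delta^{-1}\sum_i\big(f_i(p_i)-f_i(\underline p_i)\big)
$$

subject to $g_l(x)\le0$ for all $l\in\mathcal L$. The *violation* of $x$ is $v(x)=\max_{l\in\mathcal L}g_l(x)\ge0$. A *flat start* has $u=0$, $S=0$, and any generation within its limits. It satisfies $v\le1$.

Let $T$ be the linear map from $x$ to its *local coordinates*. These are the real and imaginary parts of

$$
\sigma_e=S_e/\bar s_e,\qquad d_e=(u_j-u_i)/\tau_e,
$$

together with $a_i=\operatorname{Re}u_i/\nu$, $p_i/P_i$, and $q_i/Q_i$. We measure steps and derivatives by

$$
\|\delta\|=\|T\delta\|_\infty,\qquad\|\phi'(x)\|_*=\sup_{\|\delta\|\le1}\phi'(x)\delta .
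$$

The seminorm $\|\cdot\|$ vanishes only on common phase shifts, which change none of our functions. A unit step can move every generator across its whole range, and every flow by its rating, at the same time.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if there is $y\ge0$ such that

$$
v(x)\le\epsilon,\qquad\Big\|c'(x)+\sum_ly_lg_l'(x)\Big\|_*\le\epsilon,\qquad\sum_ly_l[-g_l(x)]_+\le\epsilon.\tag{6}
$$

For $\epsilon=0$ these are the KKT conditions. Call $\delta$ *admissible at $x$* if $g_l(x)+g_l'(x)\delta\le0$ for all $l\in\mathcal L$. By (6), every admissible step satisfies

$$
c'(x)\delta\ge-\epsilon\|\delta\|+\sum_ly_lg_l(x)\ge-\epsilon(1+\|\delta\|).\tag{7}
$$

So no admissible network-wide redispatch of unit size saves more than $2\epsilon\Delta$ to first order. The feasibility part of (6) has the following physical meaning.

**Proposition 1.** *There is an absolute constant $C$ with the following property. If $v(x)\le\epsilon\le1$, then some $\tilde x$ with the same voltages and generation as $x$ violates the limits by at most $C\epsilon$ and satisfies*

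$$
|\operatorname{Re}b_i(\tilde x)|\le C\epsilon U_i^p,\qquad|\operatorname{Im}b_i(\tilde x)|\le C\epsilon U_i^q,\qquad|\omega_e(\tilde x)|\le C\epsilon\tau_e .
$$

For small $\epsilon$, the residual $\omega_e$ is the effect of a lossless transformer with complex ratio $1-\omega_eV_i/V_j$ at the receiving end. Hence the voltages and generation solve the AC equations exactly for a nearby network. In that network, each load is changed by $O(\epsilon)$ times the scale of its bus, and each tap ratio by $O(\epsilon)$ times the rated drop of its line. This is informative to the extent that the ratings are realistic.

### B. An Example for Consensus Methods

Fix $0<\tau\le1/100$ and take a path of $n\ge3$ buses with $z_e=\mathbf j\tau$, $\bar s_e=1$, no shunts, and voltage limits $e^{\pm\nu}$ with $\nu=\tau$. Every bus has reactive range $[-1,1]$. Only bus 1 generates real power, with range $[0,1]$ and cost $p_1$. The only load is $p_n^d=\hat p_n^d=1/2$. The lines lose no real power, so every feasible point costs $1/2$.

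**Proposition 2.** *Apply the method of [1] to this instance with one bus per region.*

*(a) Some point of cost zero is $(\tau/\sqrt{n-1})$-stationary in the sense of [1].*

*(b) Start the global copies and regions $1,\dots,n-1$ at voltage $1$, with zero generation, slacks, and multipliers. Warm-start each inner loop from the previous one. Then $p_1=0$ during the first $\lfloor n/2\rfloor-1$ inner iterations, whatever the penalties.*

Thus a fixed consensus tolerance can accept a point that serves the whole load with no generation. Definition 1 cannot, since the area $\mathcal R=\mathcal N$ forces $|p_1-1/2|\le3\epsilon/2$.

### C. Three Properties of the Reformulation

Regard $c$ and the $g_l$ as functions of the local coordinates, and let $\nabla$ be the gradient in those coordinates. Thus $\phi'(x)\delta=\langle\nabla\phi(x),T\delta\rangle$. Let $\mathcal X$ be the convex set on which $|\sigma_e|\le4$, $|a_i|\le5$, and each generator limit in (5) is at most $4$. If all limits are at most $3$ at $x$, and $\|\delta\|\le1$, then $x+\delta\in\mathcal X$.

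**Lemma 1 (Uniform smoothness).** *There is an absolute constant $C_1\ge1$ such that, on $\mathcal X$, we have $|c|\le C_1$, and every $\phi\in\{c\}\cup\{g_l\}_{l\in\mathcal L}$ satisfies*

$$
\|\nabla\phi\|_1\le C_1,\qquad|\phi''[\delta,\tilde\delta]|\le C_1\|\delta\|\|\tilde\delta\|.
$$

The next two lemmas describe the setup. It takes $\tilde O(m)$ time and succeeds with high probability. In both lemmas, $\alpha\ge1$ is polylogarithmic in $m$.

**Lemma 2 (Few areas suffice).** *There is a set $\hat{\mathcal L}\subseteq\mathcal L$ consisting of all line equations, all limits, and the balance equations of $\tilde O(1)$ layers of areas, such that $\hat v=\max_{l\in\hat{\mathcal L}}g_l$ satisfies $0\le\hat v\le v\le\alpha\hat v$.*

**Lemma 3 (Few directions suffice).** *There is a matrix $\Psi$ such that $W=T\Psi$ has the following properties.*

*(a) Every row of $W$ has $\ell_1$ norm at most $\alpha$.*

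*(b) For every $\delta$ there is $w$ with $Ww=T\delta$ and $\|w\|_\infty\le\|\delta\|$.*

*(c) Each column of $\Psi$ changes either one flow or generator variable, or the voltages on one connected set of buses. These sets form $\tilde O(1)$ layers.*

Set $M=|\hat{\mathcal L}|=\tilde O(m)$ and $G=C_1\alpha$. At a point $x\in\mathcal X$, define

$$
J_0=W^\top\nabla c,\qquad J_l=W^\top\nabla g_l,\qquad\bar J_l=|W|^\top|\nabla g_l| .
$$

All these vectors have $\ell_1$ norm at most $G$. Second derivatives along $\Psi w$ are at most $G^2\|w\|_\infty^2$ in absolute value. By Lemma 3(b), every linear combination $\phi$ of $c$ and the $g_l$ satisfies

$$
|\phi'(x)\delta|\le\|W^\top\nabla\phi(x)\|_1\,\|\delta\|.\tag{8}
$$

### D. A Two-level Algorithm

In the algorithms and their analysis, sums over $l$ run over $\hat{\mathcal L}$. The first routine reduces the violation in stages, halving it in each stage.

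---
**Algorithm 1:** Restore$(x,\xi,r_{\min})$

1. If $\hat v(x)\le\xi$, return $x$.
2. Begin a stage: set $v_0=\hat v(x)$ and $\eta_0=v_0/(4\log M)$.
3. While $\hat v(x)>v_0/2$:
   - Let $y_l$ be proportional to $e^{g_l(x)/\eta_0}$, with $\sum_ly_l=1$. Set $r=\sum_ly_lJ_l$.
   - If $\|r\|_1\le r_{\min}$, stop and report the certificate $(x,y)$.
   - Otherwise set $\rho=\eta_0\|r\|_1/(2G^2)$ and $x\leftarrow x-\rho\,\Psi\operatorname{sign}(r)$.
4. Go to step 1.
---

The main algorithm decreases $\Phi(x)=c(x)+\mu\sum_le^{g_l(x)/\eta}$, with parameters

$$
C_2=2C_1+3,\qquad\mu=\frac\epsilon M,\qquad\eta=\frac{\epsilon}{\alpha\log(C_2M/\epsilon)},\qquad K=\lceil\epsilon^{-1/2}\rceil.\tag{9}
$$

The outer level linearizes the constraints and gives each one a weight. The inner level takes $K$ accelerated steps on the resulting convex model.

---
**Algorithm 2:** Two-level algorithm

1. Set $x\leftarrow$ Restore$(x,\eta,\sqrt\epsilon\,\eta/4)$. If it reports a certificate, stop.
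2. *(Outer level.)* At $x$, set $y_l=(\mu/\eta)e^{g_l(x)/\eta}$, $Y=\sum_ly_l$, and
$$
\rho=\frac{\eta}{16G^2(1+Y)},\qquad D=\frac{2G}{\eta}\operatorname{diag}\Big(\sum_ly_l\bar J_l\Big).
$$
3. *(Inner level.)* Set $w^0=\hat w^0=0$ and $\bar y^0=0$. For $t=1,\dots,K$, with $\theta_t=2/(t+1)$ and $A_t=t(t+1)/4$, compute
$$
\begin{aligned}
\tilde w^t&=(1-\theta_t)w^{t-1}+\theta_t\hat w^{t-1},\\
\bar y_l^t&=(1-\theta_t)\bar y_l^{t-1}+\theta_t\,y_le^{\langle J_l,\tilde w^t\rangle/\eta},\qquad r^t=J_0+\sum_l\bar y_l^tJ_l,\\
\hat w^t&\in\arg\min_{\|w\|_\infty\le\rho}\ A_t\langle r^t,w\rangle+\tfrac12w^\top Dw,\\
w^t&=(1-\theta_t)w^{t-1}+\theta_t\hat w^t .
\end{aligned}
$$
4. If $\|r^K\|_1\le\epsilon$, return $(x,\bar y^K)$. Otherwise set $x\leftarrow x+\Psi w^K$ and go to step 2.
---

Since $D$ is diagonal, $\hat w^t$ has a closed form in each coordinate. No nonconvex subproblem is solved. An *iteration* is one pass through the loop in step 3 of either algorithm.

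## IV. Convergence and Related Issues

Throughout this section, Assumption 1 holds, $0<\epsilon\le1$, and the setup has succeeded.

### A. Global Convergence and Iteration Complexity

**Theorem 1.** *Start Algorithm 2 at any point with $v\le1$, for example a flat start. It stops after $\tilde O(\epsilon^{-7/2})$ iterations, each with $\tilde O(m)$ work and $\tilde O(1)$ depth. Its output is either*

*(a) an $\epsilon$-stationary point, or*

*(b) a point $x$ and weights $y\ge0$ with $\big\|\sum_ly_lg_l'(x)\big\|_*<\sqrt\epsilon\,\sum_ly_lg_l(x)$.*

*If the starting point is feasible, the outcome is (a).*

Outcome (b) certifies that no admissible step at $x$ has length at most $\epsilon^{-1/2}$. It corresponds to the infeasible limit allowed in [1, Theorem 1], and it does not prove that (2) is infeasible.

### B. Feasibility to High Precision

Call $x$ *$\gamma$-regular* if some admissible step at $x$ has $\|\delta\|\le v(x)/\gamma$. This is an error bound for the linearized constraints. It does not require unique multipliers.

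**Theorem 2.** *Let $0<\xi\le\epsilon\le\gamma\le1$. Run Algorithm 2 from a point with $v\le1$, followed by* Restore$(x,\xi/\alpha,0)$. *Suppose that all iterates are $\gamma$-regular. Then:*

*(a) Algorithm 2 returns an $\epsilon$-stationary point after $\tilde O(\gamma^{-1}\epsilon^{-5/2})$ iterations, and its multipliers sum to $\tilde O(1/\gamma)$.*

*(b) The final call takes $\tilde O(\gamma^{-2}\log(2/\xi))$ iterations and returns an $\tilde O(\epsilon/\gamma^2)$-stationary point with $v\le\xi$.*

The algorithm does not need to know $\gamma$. We next replace the hypothesis on the iterates by one on the instance.

Write $F(x)=(b(x),\omega(x))$. For $(\beta,\zeta)\in\mathbb C^n\times\mathbb C^m$, let $\|(\beta,\zeta)\|_F$ be the largest of the quantities (4), with $(\beta,\zeta)$ in place of $(b,\omega)$. This is a norm. Call $x$ *unwound* if $|\operatorname{Im}(u_i-u_j)|\le\pi/2$ on every line. This excludes phases that wind around a cycle.

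**Definition 2.** The instance has *margin $\gamma$* if, whenever $\|(\beta,\zeta)\|_F\le\gamma$, there is an unwound $x$ with $F(x)=(\beta,\zeta)$ at which all limits are at most $-\gamma$.

In words, the network can be redispatched, with room to spare, after any change of relative size $\gamma$ in its loads and tap ratios. We compare the margin with the *nonlinearity*

$$
\kappa=\max\Big\{\nu,\ \max_e\tau_e,\ \max_{\mathcal R}\frac{L^p(\mathcal R)}{\operatorname{cap}^p(\mathcal R)},\ \max_{\mathcal R}\frac{L^q(\mathcal R)}{\operatorname{cap}^q(\mathcal R)}\Big\}.
$$

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for every instance with margin $\gamma$, where $C_0\kappa\le\gamma\le1$.*

*(a) From a flat start, all iterates are unwound and $(\gamma/32)$-regular. Hence Theorem 2 applies, with $\gamma/32$ in place of $\gamma$, whenever $\epsilon\le\gamma/32$.*

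*(b) If the costs are convex, every unwound $\epsilon$-stationary point $x$ and every unwound feasible point $x^\circ$ satisfy*

$$
c(x)\le c(x^\circ)+17\epsilon+C_0\kappa/\gamma .
$$

We make three remarks.

1. The path of Section III-B has $\kappa=\tau$ and margin $1/100$ for every $n$ (Appendix B). For a small enough fixed $\tau$, it is therefore solved from a flat start in a number of iterations polylogarithmic in $n$.
2. The margin condition does not restrict the topology. Let $\gamma\le1/10$ and let the voltage limits be $e^{\pm\nu}$. Suppose each $p_i^d+\operatorname{Re}h_i$ lies at least $4\gamma\operatorname{cap}^p(\{i\})$ inside the generator limits, and likewise for reactive power. Then $u=0$ and $S_e=(\zeta_e/z_e)^*$, with generation chosen to give $b=\beta$, satisfy Definition 2.
3. The constant $C_0$ is large, and we do not claim that standard test cases satisfy Theorem 3. Theorem 1 needs no margin.

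### C. Communication and Security Constraints

The setup is done once, centrally. It uses the network data and the load bounds, but not the actual loads or costs. After it, the iterations use only local computations and sums, maxima, and broadcasts over fixed connected sets.

**Corollary 1.** *On a planar network of hop diameter $d$, each iteration can be carried out in $\tilde O(d)$ rounds of communication between adjacent buses.*

The factor $d$ is unavoidable for a method that uses only such communication. On the path of Section III-B, suppose only bus $n$ knows whether its load is $0$ or $1/2$. A violation below $1/6$ requires different values of $p_1$ in the two cases, so bus 1 needs $n-1$ rounds to learn its output.

Finally, consider a base network and $N_c\ge1$ contingency networks with the same generators. Suppose each is connected, has at most $m$ lines, and satisfies Assumption 1. The cost is that of the base case. The outputs in contingency $k$ are tied to those of the base case by the limits $\pm(p_i^k-p_i^0)/P_i-R_i\le0$, with given $R_i\ge0$. Take the violation and the seminorm to be maxima over all cases.

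**Corollary 2.** *Theorems 1 and 2 hold for this security-constrained problem, with $\tilde O(N_cm)$ work per iteration and with $\tilde O$ hiding powers of $\log(N_cm/\epsilon)$.*

## V. Conclusion

At a fixed accuracy relative to equipment ratings, an approximate stationary point of AC OPF, or a certificate of local infeasibility, can be computed in nearly linear work. After a one-time setup, the number of parallel iterations is polylogarithmic for every topology. Under an error bound along the iterates, feasibility to high precision is obtained with the same dependence on network size. It remains open whether the margin condition can be weakened enough to cover standard test cases, and whether area balances and multiscale voltage directions accelerate ADMM in practice.

## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* For a line $e=(i,j)$, we have

$$
\begin{gathered}
\frac{\omega_e}{\tau_e}=\frac{e^{\tau_ed_e}-1}{\tau_e}+\frac{z_e}{|z_e|}\sigma_e^*e^{-2\nu a_i},\\
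\frac{S_e-\Lambda_e}{\bar s_e}=\sigma_e-\tau_e\frac{z_e}{|z_e|}|\sigma_e|^2e^{-2\nu a_i}.
\end{gathered}\tag{10}
$$

The first term of $\omega_e/\tau_e$ has derivatives $e^{\tau_ed_e}$ and $\tau_ee^{\tau_ed_e}$. On $\mathcal X$ we have $|e^{\tau_ed_e}|=e^{\nu(a_j-a_i)}\le2^{10}$. Since $\tau_e\le9$, every line equation and every limit depends on boundedly many local coordinates and has bounded first and second derivatives.

In the balance of an area, the flows $S_e$ of internal lines cancel. Therefore

$$
\begin{aligned}
\operatorname{Re}b(\mathcal R)={}&\sum_{i\in\mathcal R}\Big(P_i\frac{p_i}{P_i}-p_i^d-(\operatorname{Re}h_i)e^{2\nu a_i}-\sum_{e=(k,i)}(\operatorname{Re}z_e)\bar s_e^2|\sigma_e|^2e^{-2\nu a_k}\Big)\\
&+\sum_{e\in\partial\mathcal R}\pm\bar s_e\operatorname{Re}\sigma_e ,
\end{aligned}\tag{11}
$$

where the first term is a constant if $P_i=0$. Up to a constant, this is a linear combination of functions of boundedly many coordinates with bounded derivatives. By (3), the absolute values of the coefficients sum to at most $\operatorname{cap}^p(\mathcal R)$. Dividing by the capacity gives the claim. The reactive case is the same.

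The bounds for $c$ follow from $|p_i-\underline p_i|\le5P_i$ and the definition of $\Delta$. ∎

*Proof of Lemma 2.* Add a ground vertex, joined to each bus $i$ with $U_i^p>0$ by an edge of capacity $U_i^p$. Give line $e$ capacity $\bar s_e$. In this *grounded graph*, the boundary of $\mathcal R\subseteq\mathcal N$ has capacity $\operatorname{cap}^p(\mathcal R)$. Extend $\beta\in\mathbb R^n$ to a demand by placing $-\beta(\mathcal N)$ at the ground.

Apply Fact 1. In each partition, replace the part containing the ground by its complement, if nonempty, and put that complement in a separate layer. This changes neither its boundary capacity nor its absolute demand. Then split every set into its connected components in $(\mathcal N,\mathcal E)$. Both $\beta$ and $\operatorname{cap}^p$ are additive over these components.

Suppose $|\beta(\mathcal R)|\le t\operatorname{cap}^p(\mathcal R)$ for all the resulting areas. Then the same bound holds for the original parts, so $\beta$ can be routed with congestion $\alpha t$. This implies $|\beta(\mathcal R)|\le\alpha t\operatorname{cap}^p(\mathcal R)$ for every area. Take $\beta=\operatorname{Re}b$, and repeat the construction for reactive power. ∎

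*Proof of Lemma 3.* Let $\operatorname{dist}$ be the shortest-path metric with lengths $\tau_e$.

*Step 1: covers.* For a scale $s>0$ we use the clustering of [23]. Each bus $k$ draws an independent exponential variable $X_k$ of mean $2s$, and bus $i$ joins the center $k$ that maximizes $X_k-\operatorname{dist}(i,k)$. One run of Dijkstra's algorithm computes this partition.

Each cluster contains shortest paths to its center, so it is connected, and its radius is at most $\max_kX_k$. By memorylessness, the largest value at $i$ exceeds the second largest by more than $2s$ with probability at least $1/e$. In that event the ball of radius $s$ about $i$ lies in one cluster. Take $N=O(\log m)$ independent partitions. With high probability, every cluster has diameter at most $Ns$, and every ball of radius $s$ lies in some cluster.

For each cluster $B$, set

$$
\chi_B(i)=\min\{1,\operatorname{dist}(i,\mathcal N\setminus B)/s\},\qquad\varphi_B=\chi_B\Big/\sum_{B'}\chi_{B'} ,
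$$

with $\chi_B=1$ if $B=\mathcal N$. The denominator is at least $1$. Each $\chi_B$ is $(1/s)$-Lipschitz, and at most $N$ of them are nonzero at any bus. Normalizing at most doubles the $\ell_1$ distance between the vectors $(\chi_B(i))_B$ and $(\chi_B(j))_B$. So for every line $e=(i,j)$,

$$
\sum_B\varphi_B(i)=1,\qquad\sum_B|\varphi_B(i)-\varphi_B(j)|\le4N\tau_e/s.\tag{12}
$$

*Step 2: directions.* Let $H\in\{\nu,\sum_e\tau_e\}$. Use the scales $s_k=2^{-k}H$ for $k=0,\dots,\bar k$, where $\bar k$ is the first index with $Ns_{\bar k}<\min_e\tau_e$. By Assumption 1(c), $\bar k=O(\log m)$. Clusters at level $\bar k$ are single buses. Consider the following functions $\psi$:

- $H\varphi_B$, for $B$ at level $0$;
- $2Ns_k\,\varphi_B\varphi_{B'}$, for intersecting clusters $B$ at level $k$ and $B'$ at level $k+1$.

By (12),

$$
\sum_\psi|\psi(i)|\le(1+4N)H,\qquad\sum_\psi|\psi(i)-\psi(j)|\le(4N+24N^2\bar k)\tau_e.\tag{13}
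$$

Let $f:\mathcal N\to\mathbb R$ satisfy $|f(i)|\le H$ at every bus and $|f(i)-f(j)|\le\tau_e$ on every line. Choose a bus $i_B$ in each cluster, and let $f^k=\sum_Bf(i_B)\varphi_B$, summed over level $k$. Then $f^{\bar k}=f$, and

$$
f^{k+1}-f^k=\sum_{B,B'}\big(f(i_{B'})-f(i_B)\big)\varphi_B\varphi_{B'} .
$$

If $B$ and $B'$ intersect, then $|f(i_{B'})-f(i_B)|\le2Ns_k$. Telescoping shows that $f$ is a combination of the functions $\psi$ with coefficients in $[-1,1]$.

Split each $\psi$ into its restrictions to the connected components of its support. This preserves the representation. It also preserves (13), because no line joins two such components. For a fixed level and a fixed pair of partitions, the supports are disjoint. Hence they form $O(N^2(\bar k+1))$ layers.

*Step 3: the matrix.* Let the columns of $\Psi$ be these functions with $H=\nu$ acting on $\operatorname{Re}u$, and with $H=\sum_e\tau_e$ acting on $\operatorname{Im}u$. Add the coordinate vectors of $\operatorname{Re}S_e,\operatorname{Im}S_e,p_i,q_i$, scaled by $\bar s_e,\bar s_e,P_i,Q_i$.

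Then (c) holds, and (a) follows from (13). For (b), let $\|\delta\|\le1$. Subtract a common phase so that the angle component of $\delta$ vanishes at one bus. That component is then bounded by $\sum_e\tau_e$, and Step 2 represents both voltage components. The general case follows by scaling. ∎

### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By Gale's theorem [25], a demand that sums to zero can be routed in an undirected graph if and only if its absolute total on every vertex set is at most that set's boundary capacity. Apply this to $\operatorname{Re}b$ and $\operatorname{Im}b$ in the two grounded graphs, with capacities multiplied by $\epsilon$. We obtain

$$
b_i=\sum_{e=(i,\cdot)}\Pi_e-\sum_{e=(\cdot,i)}\Pi_e+\beta_i ,
$$

with $|\operatorname{Re}\Pi_e|,|\operatorname{Im}\Pi_e|\le\epsilon\bar s_e$, $|\operatorname{Re}\beta_i|\le\epsilon U_i^p$, and $|\operatorname{Im}\beta_i|\le\epsilon U_i^q$.

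Let $\tilde x$ have flows $S+\Pi$. Then $\|\tilde x-x\|\le\epsilon$, so Lemma 1 gives the claims for the limits and for $\omega$. Moreover,

$$
b_i(\tilde x)=\beta_i-\sum_{e=(\cdot,i)}\big(\Lambda_e(\tilde x)-\Lambda_e(x)\big).
$$

The last sum has real part $O(\epsilon L_i^p)$ and imaginary part $O(\epsilon L_i^q)$. ∎

*Proof of Proposition 2.* (a) Define $\varphi_k=\arcsin\frac{\tau(k-1)}{2(n-1)}$. Take global copies $\bar x_1=1$ and $\bar x_{k+1}=\bar x_ke^{-\mathbf j\varphi_k}$. Region $k$ uses $\bar x_k$ for its own voltage and $\bar x_ke^{\mp\mathbf j\varphi_k}$ for its copies of buses $k\pm1$.

Each line seen by region $k$ then carries real power $\frac{k-1}{2(n-1)}$. So the interior buses balance, bus $n$ receives $1/2$, and $p_1=0$. Each line end absorbs reactive power $(1-\cos\varphi_k)/\tau\le\tau$, which the bus can supply. All regional constraints hold, and the cost is at its regional minimum. Hence the dual residuals vanish with zero multipliers.

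The only nonzero consensus errors are those of region $k$ at bus $k-1$. There are $n-1$ of them, each at most $\varphi_k-\varphi_{k-1}\le\tau/(n-1)$.

(b) Call a region *quiet* if its voltages and the corresponding global copies equal $1$, and its real generation, slacks, and multipliers vanish. The subproblem objective of a quiet region is nonnegative and currently zero. Its next point therefore has the same voltages and real generation.

Suppose regions $1,\dots,k$ are quiet. The next update leaves $\bar x_1,\dots,\bar x_{k-1}$ equal to $1$, so regions $1,\dots,k-2$ remain quiet. Outer updates do not affect quiet regions. Initially $k=n-1$, so region 1 is quiet after $t$ iterations whenever $n-1-2t\ge1$. ∎

*The margin of the path.* Let $\|(\beta,\zeta)\|_F\le1/100$. Set all $|V_i|=1$ and $p_1=\frac12+\operatorname{Re}\beta(\mathcal N)$. On line $k=(k,k+1)$, set $\operatorname{Re}S_k=\frac12+\operatorname{Re}\beta(\{k+1,\dots,n\})$. These choices give $\operatorname{Re}b=\operatorname{Re}\beta$, and each value is within $0.015$ of $1/2$.

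Choose the angle increment $\varphi_k\in[-\pi/2,\pi/2]$ and the reactive flow by

$$
\sin\varphi_k=\operatorname{Im}\zeta_k-\tau\operatorname{Re}S_k,\qquad\tau\operatorname{Im}S_k=\operatorname{Re}\zeta_k+1-\cos\varphi_k .
$$

Then $\omega_k=\zeta_k$, $|\sin\varphi_k|\le\tau$, and $|\operatorname{Im}S_k|\le0.02$. The reactive outputs that give $\operatorname{Im}b=\operatorname{Im}\beta$ satisfy $|q_i|\le0.1$. All limits are thus below $-1/100$.

### C. Proof of Theorem 1

**Lemma 4.** *Suppose* Restore *starts at $x^{\rm in}$ with $\hat v(x^{\rm in})\le1$.*

*(a) Every step has length at most $1$, and every iterate has $\hat v\le5/4$.*

*(b) Whenever $r$ is computed, $\sum_ly_lg_l(x)\ge\hat v(x)/2>\xi/4$.*

*(c) If every step taken has $\|r\|_1\ge r_0>0$, then each stage takes at most $20G^2\log M/r_0^2$ steps, and the total length of all steps is at most $5\alpha\hat v(x^{\rm in})/r_0$.*

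*Proof.* Within a stage, let $\Phi_0=\eta_0\log\sum_le^{g_l/\eta_0}$. Then $0\le\hat v\le\Phi_0\le\hat v+v_0/4$, and $\Phi_0\le5v_0/4$ at the start of the stage.

Suppose $\hat v(x)\le5/4$. Since $\|r\|_1\le G$ and $\eta_0\le1$, the step has length at most $\alpha\rho\le1$, so it stays in $\mathcal X$. Along $-\Psi\operatorname{sign}(r)$, the first derivative of $\Phi_0$ at $x$ is $-\|r\|_1$. The second derivative is a weighted mean of the $g_l''$ plus $\eta_0^{-1}$ times a weighted variance of the $g_l'$. It is therefore at most $G^2+G^2/\eta_0\le2G^2/\eta_0$. So the step decreases $\Phi_0$ by at least

$$
\rho\|r\|_1-G^2\rho^2/\eta_0=\rho\|r\|_1/2=\eta_0\|r\|_1^2/(4G^2).
$$

Induction gives (a). The total decrease in a stage is at most $5v_0/4$. This bounds the number of steps as claimed, and bounds the sum of their $\rho$ by $5v_0/(2r_0)$. Since $v_0$ at least halves from one stage to the next, (c) follows.

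For (b), the entropy of $y$ is at most $\log M$. Hence

$$
\sum_ly_lg_l=\Phi_0+\eta_0\sum_ly_l\log y_l\ge\hat v-v_0/4\ge\hat v/2 ,
$$

and $\hat v>v_0/2>\xi/2$. ∎

**Lemma 5.** *Suppose $\hat v(x)\le1$ at step 2 of Algorithm 2. Write $\bar y=\bar y^K$ and $r=r^K$. Then $\|\Psi w^K\|\le1$, and*

$$
y_l/2\le\bar y_l\le2y_l,\qquad\sum_l\bar y_l[-g_l(x)]_+\le\epsilon,\tag{14}
$$

$$
\Phi(x+\Psi w^K)\le\Phi(x)-\rho\|r\|_1+\rho\epsilon/2.\tag{15}
$$

*Proof.* All inner iterates lie in the box $\|w\|_\infty\le\rho$. On this box, $\|\Psi w\|\le\alpha\rho\le1$ and $|\langle J_l,w\rangle|\le G\rho\le\eta/16$. Since $\theta_1=1$, the number $\bar y_l$ is a convex combination of the values $y_le^{\langle J_l,\tilde w^t\rangle/\eta}$. This gives the first part of (14). The inequality $te^{-t}\le1/e$ then gives

$$
\sum_l\bar y_l[-g_l]_+\le2\mu M/e\le\epsilon .
$$

*The model.* Define the convex function

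$$
\Gamma(w)=\langle J_0,w\rangle+\eta\sum_ly_l\big(e^{\langle J_l,w\rangle/\eta}-1\big),\qquad\Gamma(0)=0 .
$$

On the box, the linearization error of $c$ and of each $g_l$ is at most $G^2\rho^2/2$. Put $s=G^2\rho^2/(2\eta)\le1/512$. Using $e^{1/16}(e^s-1)\le2s$ and $\eta\le\epsilon$, we get

$$
\Phi(x+\Psi w)-\Phi(x)\le\Gamma(w)+(1+Y)G^2\rho^2\le\Gamma(w)+\rho\epsilon/16.\tag{16}
$$

Since $|J_l|\le\bar J_l$, the Cauchy–Schwarz inequality gives $J_lJ_l^\top\preceq G\operatorname{diag}(\bar J_l)$. Therefore the Hessian of $\Gamma$ is at most $D$ on the box. Also $\operatorname{tr}D\le2G^2Y/\eta$.

*The inner loop.* Write $\|w\|_D^2=w^\top Dw$. Let $\Gamma_t$ be the affine function tangent to $\Gamma$ at $\tilde w^t$, and put

$$
E_t(w)=\tfrac12\|w\|_D^2+\sum_{k=1}^t\tfrac k2\,\Gamma_k(w).
$$

Since $A_t-A_{t-1}=t/2=\theta_tA_t$, the sum in $E_t$ has gradient $A_tr^t$. So $\hat w^t$ minimizes $E_t$ over the box.

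We claim that $A_t\Gamma(w^t)\le E_t(\hat w^t)$. This holds for $t=0$. For the induction step, use the optimality of $\hat w^{t-1}$ and $\Gamma\ge\Gamma_t$:

$$
\begin{aligned}
E_t(\hat w^t)&\ge E_{t-1}(\hat w^{t-1})+\tfrac12\|\hat w^t-\hat w^{t-1}\|_D^2+\tfrac t2\Gamma_t(\hat w^t)\\
&\ge A_{t-1}\Gamma_t(w^{t-1})+\tfrac t2\Gamma_t(\hat w^t)+\tfrac12\|\hat w^t-\hat w^{t-1}\|_D^2\\
&=A_t\Gamma_t(w^t)+\tfrac1{2\theta_t^2}\|w^t-\tilde w^t\|_D^2\ \ge\ A_t\Gamma(w^t).
\end{aligned}
$$

The last inequality uses $A_t\theta_t^2\le1$ and the Hessian bound.

Now evaluate $E_K$ at $-\rho\operatorname{sign}(r)$. Since $\Gamma_k(0)\le\Gamma(0)=0$ and $A_K\ge K^2/4$,

$$
\Gamma(w^K)\le-\rho\|r\|_1+\frac{\rho^2\operatorname{tr}D}{2A_K}\le-\rho\|r\|_1+\frac{\rho}{4K^2}\le-\rho\|r\|_1+\frac{\rho\epsilon}4 .
$$

Together with (16), this proves (15). ∎

*Proof of Theorem 1.* The call to Restore has $O(\log(2/\eta))$ stages. By Lemma 4(c) with $r_0=\sqrt\epsilon\,\eta/4$, it takes $\tilde O(\epsilon^{-3})$ iterations. If it reports a certificate, then (8) and Lemma 4(b) give

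$$
\Big\|\sum_ly_lg_l'\Big\|_*\le\|r\|_1\le\sqrt\epsilon\,\eta/4<\sqrt\epsilon\sum_ly_lg_l ,
$$

which is outcome (b). From a feasible start it returns immediately.

Otherwise the outer level starts with $\hat v\le\eta$, so $\Phi\le C_1+e\mu M\le C_1+3$. Any $x\in\mathcal X$ with $\Phi(x)\le C_1+3$ has $\mu\sum_le^{g_l(x)/\eta}\le C_2$. By (9) and Lemma 2, it therefore satisfies

$$
\hat v(x)\le\epsilon/\alpha,\qquad v(x)\le\epsilon,\qquad Y\le C_2/\eta.\tag{17}
$$

By Lemma 5, each outer iteration that does not stop stays in $\mathcal X$ and decreases $\Phi$ by at least

$$
\frac{\rho\|r\|_1}2=\frac{\eta\|r\|_1}{32G^2(1+Y)},\qquad\text{where }\|r\|_1>\epsilon.\tag{18}
$$

So (17) holds at all outer iterates, by induction. The total decrease of $\Phi$ is at most $C_2$. Hence the number of outer iterations is at most

$$
1+\frac{32C_2G^2(1+C_2/\eta)}{\eta\epsilon}=\tilde O(\epsilon^{-3}),
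$$

and each has $K$ inner iterations. At termination, (8), (14), and (17) give (6), with multipliers $\bar y$ on $\hat{\mathcal L}$ and zero elsewhere.

It remains to bound the cost of an iteration. The vectors $J_l$ and $\bar J_l$ need not be formed. Apart from coordinatewise operations and $O(1)$ global sums and maxima, we evaluate the $g_l$ and multiply by $\Psi$, $W$, the matrix $(\nabla g_l)_{l\in\hat{\mathcal L}}$, their absolute values, or their transposes. By Lemmas 2 and 3(c), each bus and each line meets $\tilde O(1)$ of the chosen areas and supports. By (10) and (11), these matrices therefore have $\tilde O(m)$ nonzero entries, which can be computed with $\tilde O(m)$ work. Summation along binary trees gives $\tilde O(1)$ depth. ∎

### D. Proof of Theorem 2

Consider an iterate of Restore at which $r$ is computed, and let $\delta$ be the admissible step given by regularity. Lemma 4(b), inequality (8), and Lemma 2 give

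$$
\hat v/2\le\sum_ly_lg_l\le-\sum_ly_lg_l'\delta\le\|r\|_1\,\alpha\hat v/\gamma .
$$

Hence

$$
\|r\|_1\ge\gamma/(2\alpha).\tag{19}
$$

Since $\sqrt\epsilon\,\eta/4\le\epsilon/(4\alpha)<\gamma/(2\alpha)$, neither call reports a certificate. By Lemma 4(c), every stage takes $\tilde O(\gamma^{-2})$ iterations.

(a) At an outer iterate, take an admissible $\delta$ with $\|\delta\|\le\epsilon/\gamma$. By (8) and Lemma 1,

$$
\sum_l\bar y_lg_l\le-\sum_l\bar y_lg_l'\delta\le(C_1+\|r\|_1)\,\epsilon/\gamma .
$$

The weights $y_l$ with $g_l<\eta$ sum to at most $e\mu M/\eta\le3\epsilon/\eta$. So (14) gives

$$
\sum_l\bar y_lg_l\ge\frac\eta2\Big(Y-\frac{3\epsilon}\eta\Big)-\epsilon .
$$

Combining the two bounds and using $\epsilon/\eta=\tilde O(1)$, we obtain

$$
1+Y=\tilde O\big((1+\|r\|_1)/\gamma\big).\tag{20}
$$

If $\|r\|_1>\epsilon$, then $\|r\|_1/(1+\|r\|_1)\ge\epsilon/2$. By (18) and (20), there are thus $\tilde O(\gamma^{-1}\epsilon^{-2})$ outer iterations. The first call to Restore is within the claimed bound because $\epsilon\le\gamma$. At termination $\|r\|_1\le1$, so $\sum_l\bar y_l\le2Y=\tilde O(1/\gamma)$.

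(b) The final call starts with $\hat v\le\epsilon/\alpha$ and has at most $1+\log_2(\epsilon/\xi)$ stages. It ends with $v\le\alpha\hat v\le\xi$. By (19) and Lemma 4(c), it moves the point by at most $10\alpha\epsilon/\gamma$.

Keep the multipliers $\bar y$. Both endpoints lie in the convex set $\mathcal X$. By Lemma 1, each of the last two quantities in (6) therefore increases by at most

$$
C_1\Big(1+\sum_l\bar y_l\Big)\frac{10\alpha\epsilon}\gamma=\tilde O(\epsilon/\gamma^2).\qquad∎
$$

### E. Proof of Theorem 3

Take $C_0\ge100$, so that $\kappa\le1/100$. Let $\mathcal U$ be the set of unwound points with $\hat v\le3$. It lies in $\mathcal X$, and it contains the points provided by Definition 2.

*Step 1: the iterates stay in $\mathcal U$.* For $x\in\mathcal U$, definition (1) gives

$$
|e^{u_j-u_i}-1|\le(3\sqrt2+2e^{8\nu})\tau_e\le7\tau_e .
$$

Since $x$ is unwound, $u_j-u_i$ is the principal logarithm of $e^{u_j-u_i}$. Thus $|d_e|\le7/(1-7\tau_e)\le8$. It follows that any two points of $\mathcal U$ are at distance at most $16$.

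A step of length at most $1$ from $\mathcal U$ gives angle differences of at most $9\tau_e<\pi/2$. By Lemmas 4 and 5 and (17), all steps have length at most $1$, and all iterates have $\hat v\le5/4$. The flat start lies in $\mathcal U$, so all iterates do.

*Step 2: linearization errors.* On $\mathcal X$, the second derivatives of $\omega_e/\tau_e$ in (10) are $O(\tau_e+\nu)$. In (11), the shunts contribute $O(\nu^2)\operatorname{cap}^p(\mathcal R)$ to the second derivative, and the losses contribute $O(L^p(\mathcal R))$. The reactive case is the same. Each limit is a convex function plus a term with second derivatives $O(\kappa)$.

By Taylor's theorem, there is an absolute constant $C_3\ge1$ such that, with $\bar\kappa=C_3\kappa$, all $x,\tilde x\in\mathcal U$ and all limits $g_l$ satisfy

$$
\begin{gathered}
\|F(x)+F'(x)(\tilde x-x)-F(\tilde x)\|_F\le\bar\kappa,\\
g_l(x)+g_l'(x)(\tilde x-x)\le g_l(\tilde x)+\bar\kappa .
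\end{gathered}\tag{21}
$$

Choose $C_0=\max\{100,64C_1C_3\}$. Then $\bar\kappa\le\gamma/2$.

*Step 3: the linearization keeps half the margin.* Fix $x\in\mathcal U$. Let $\mathcal D$ be the set of steps $\delta$ with $\|\delta\|\le16$ and $g_l(x)+g_l'(x)\delta\le-\gamma/2$ for all limits. Put

$$
\mathcal C=\{F(x)+F'(x)\delta:\delta\in\mathcal D\}.
$$

This set is an affine image of a polyhedron, so it is closed and convex. By Definition 2 and (21), every vector of norm at most $\gamma$ lies within $\gamma/2$ of $\mathcal C$.

We now use the cancellation argument of [26]. Every linear functional of dual norm $1$ has supremum at least $\gamma-\gamma/2$ on $\mathcal C$. By the separation theorem,

$$
\mathcal C\ \text{contains every vector of }\|\cdot\|_F\text{-norm at most }\gamma/2.\tag{22}
$$

Suppose a step $\delta_0$ violates the linearized constraints at $x$ by at most $s>0$. Set $F_0=F(x)+F'(x)\delta_0$, so that $\|F_0\|_F\le s$. By (22), there is $\delta_1\in\mathcal D$ with $F(x)+F'(x)\delta_1=-\gamma F_0/(2s)$. Define

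$$
\delta=(1-t)\delta_0+t\delta_1,\qquad t=\frac{s}{s+\gamma/2}\le\frac{2s}\gamma.\tag{23}
$$

Since $(1-t)s=t\gamma/2$, we have $F(x)+F'(x)\delta=0$, and every linearized limit is at most $0$. So $\delta$ is admissible.

*Proof of (a).* If $v(x)=0$, the zero step is admissible. Otherwise apply (23) with $\delta_0=0$ and $s=v(x)$. The resulting step has $\|\delta\|\le16t\le32v(x)/\gamma$.

*Proof of (b).* Both $x$ and $x^\circ$ lie in $\mathcal U$. By (21), we may apply (23) with $\delta_0=x^\circ-x$ and $s=\bar\kappa$. The admissible step $\delta$ satisfies $\|\delta\|\le16$ and $\|\delta-\delta_0\|\le32t\le64\bar\kappa/\gamma$. Convexity of $c$, inequality (7), and Lemma 1 give

$$
c(x^\circ)-c(x)\ge c'(x)\delta_0\ge-17\epsilon-64C_1\bar\kappa/\gamma\ge-17\epsilon-C_0\kappa/\gamma.\qquad∎
$$

### F. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Store each line variable at both ends of its line. Store each area weight, and each coefficient of a column of $\Psi$, at the buses of the corresponding connected set.

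By (11), the quantities $g_l$ and $\langle\nabla g_l,Ww\rangle$ of an area are sums over its buses of terms known to each bus and its neighbors. Likewise, an entry of a product with $W^\top$ or $|W|^\top$ is a sum of such terms over the support of one column. The entries of $Ww$, $\sum_ly_l\nabla g_l$, and $\sum_ly_l|\nabla g_l|$ can be computed locally once adjacent buses exchange their $\tilde O(1)$ stored weights and coefficients. The global sums and maxima use the layer $\{\mathcal N\}$.

An iteration therefore needs $\tilde O(1)$ exchanges between neighbors and $\tilde O(1)$ applications of Fact 2. ∎

*Proof of Corollary 2.* Concatenate the local coordinates of all cases, and let $\Psi$ be block diagonal. Run the setup for each case, with the logarithmic factors enlarged so that all runs succeed together with high probability. Include the linking constraints in $\hat{\mathcal L}$.

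The linking constraints are affine, with gradients of $\ell_1$ norm $2$. All bounds in Lemmas 1–3 are preserved under taking maxima over cases, and now $M=\tilde O(N_cm)$. The proofs of Theorems 1 and 2 use only these lemmas and the sparsity of the constraints, so they apply unchanged. ∎
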